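# Sharp Local Error Rates for Relative Localization of Silent, Speed-Limited Robots with Angle and Self-Displacement Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative localization from angles and self-displacements normally requires every robot to report how it has moved. We ask how accurately a robot can localize speed-limited neighbors that report nothing and follow an unknown motion law. The robot knows its own displacement, has bounded speed, and takes $N$ measurements per unit time with Gaussian noise. For every smooth sensor, we determine the order of the minimax error as $N\to\infty$, provided that the robots stay in a small fixed neighborhood of a regular configuration. The answer depends on the number $\kappa$ of derivatives of the measurement, with respect to the robot's own position, that are needed to determine the configuration. If the neighbors follow an unknown feedback law of bounded gain, the error has order $N^{-1/3^{\kappa+1}}$. If they may react in any way to noisy observations of the robot, the error has order $N^{-1/3}$ for $\kappa=0$ and $N^{-1/13}$ for $\kappa=1$, and it does not tend to zero for $\kappa\ge2$. We then compute the generic value of $\kappa$ for every set of interior and vertical angles measured by one robot in 3-D. In particular, the three interior angles at one vertex of a tetrahedron localize both kinds of neighbors, without communication or a vertical reference. A single interior angle localizes only the first kind.

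## 1 Introduction

Angles carry no information on scale, so robots with angle sensors must obtain the scale from their motion. Chen et al. (2025) studied relative localizability from inter-robot measurements and self-displacements. Liang et al. (2026) gave a linear algorithm for tetrahedra in 3-D and used it to initialize a maximum a posteriori estimator. Their framework requires communication, a common vertical axis and a working odometer on every robot, and they point out that it cannot operate once an odometer fails. It also leaves open what accuracy is attainable under noise.

Earlier work relevant to unknown neighbor motion falls into three classes.

The first class assumes a motion model. In bearings-only tracking, a target with a polynomial trajectory is observable only if the observer performs motion of higher order (Nardone and Aidala 1981; Fogel and Gavish 1988). Ning et al. (2024) obtain a related condition when the angle subtended by the target is also measured.

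The second class studies observability through rank conditions (Hermann and Krener 1977), including systems with unknown inputs (Martinelli 2015) and active sensing (Sontag et al. 2022). Such conditions do not give error rates. Baranowski (2026) derives minimax laws for reconstruction from singular sampling schedules under bounded noise.

The third class, which is closest to our algorithm, uses random perturbations. These estimate gradients (Polyak and Tsybakov 1990; Spall 1992) and Hessians (Spall 2000). They also yield bounded errors in tracking drifting parameters under unknown bounded disturbances (Granichin and Amelina 2015; Granichin et al. 2021).

Three difficulties remain in our setting. A robot cannot jump between query points, and during any maneuver its neighbors may travel farther than it does. Interior angles are weaker than bearings, so first derivatives need not determine the configuration. Finally, neighbors react. A neighbor that copies part of the robot's motion gives a false impression of its range, as in motion camouflage (Srinivasan and Davey 1995).

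This paper addresses these difficulties. The rates below concern $N\to\infty$ with all other parameters fixed, in a small neighborhood of a regular configuration.

Firstly, for neighbors of bounded gain, we prove that the minimax error has order $N^{-1/3^{\kappa+1}}$ for every smooth sensor and every finite $\kappa$ (Theorem 1). Each additional derivative thus costs exactly one cube root. The case $\kappa=0$ is the classical rate for estimating a Lipschitz function (Tsybakov 2009).

Secondly, for neighbors limited only by their speed and their sensor noise, we prove that the error can tend to zero if and only if $\kappa\le1$. The optimal order for $\kappa=1$ is $N^{-1/13}$ (Theorem 2). Here the robot probes below its neighbors' noise level. This idea is borrowed from covert communication (Bash et al. 2013), and private excitation is also the basis of dynamic watermarking (Satchidanandan and Kumar 2017).

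Thirdly, we give a graph condition that determines the generic value of $\kappa$ for the angle set of one robot (Theorem 3). For a tetrahedron of known handedness we give a closed-form reconstruction that needs no initial guess (Proposition 1).

Section 2 formulates the problem. Sections 3 and 4 treat the two kinds of neighbors, Section 5 treats angle sets, and Section 6 discusses extensions. The proofs are in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 Notations

| Symbols | Meaning |
|---|---|
| $x\in\mathcal K\subset\mathbb R^n$ | Unknown configuration, in a known compact set |
| $q\in\mathbb R^r$, $\lVert q\rVert\le\rho$ | Accumulated self-displacement of the observing robot |
| $t_k=k/N$ | Sampling instants |
| $v$, $V$ | Speed bounds for $q$ and $x$ |
| $\sigma$, $\eta$ | Noise levels of the robot and of its neighbors |
| $L$ | Bound on the neighbors' feedback gain |

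The numbers $\rho,v,V,\sigma,\eta,L$ are fixed and positive, and $V>v$ is allowed. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed data, but not on $N$. We write $a\asymp b$ if $cb\le a\le Cb$ for all large $N$.

### 2.2 Angle and self-displacement measurements

The robot knows $q$ and measures

$$y_k=h\big(x(t_k),q(t_k)\big)+\sigma e_k. \tag{1}$$

The $e_k$ are independent standard Gaussian vectors. The known function $h$ is smooth near $\mathcal K\times\{\|q\|\le\rho\}$. We extend it to a smooth function of compact support.

In the main example, $x=(x_1,\dots,x_m)$ lists the positions of $m$ neighbors in the robot's odometry frame, and $r=3$. An entry of $h$ is either the *interior angle* between $x_j-q$ and $x_l-q$, or the *vertical angle* between $x_j-q$ and the $Z$-axis.

Define the arrays of derivatives

$$J_0=h,\qquad J_j=(J_{j-1},\partial_qJ_{j-1}).$$

**Definition 1.** A configuration $x^\circ$ is *regular* if, for each $j$, the rank $d_j$ of $\partial_xJ_j$ is constant near $(x^\circ,0)$. Its *order* is $\kappa=\min\{j:d_j=n\}$, with $\kappa=\infty$ if there is no such $j$.

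This is the number of differentiations in the rank condition of Hermann and Krener (1977), for stationary neighbors.

**Assumption 1.** The set $\mathcal K$ has a regular interior point $x^\circ$ of order $\kappa$. If $\kappa<\infty$, then

$$\|x-x'\|\le C\,\|J_\kappa(x,0)-J_\kappa(x',0)\|\qquad\text{for all }x,x'\in\mathcal K. \tag{2}$$

Moreover, $\rho\le\rho_0$, where $\rho_0>0$ depends only on $h$, $x^\circ$ and $\mathcal K$ (see Lemma 1).

By the inverse function theorem, (2) holds whenever $\mathcal K$ is a sufficiently small ball about a regular point of finite order $\kappa$.

### 2.3 Models of the neighbors

In both models, $x$ must stay in $\mathcal K$ whatever the robot does.

**Definition 2.** The class $\mathcal B$ of *bounded-gain neighbors* consists of all initial states and laws $\dot x=w(t,x,q)$ such that $w$ is measurable in $t$, $L$-Lipschitz in $(x,q)$, and satisfies $\|w\|\le V$.

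This class contains all prescribed trajectories in $\mathcal K$ of speed at most $V$.

**Definition 3.** In the class $\mathcal R$ of *noise-limited neighbors*, the neighbors receive at $t_k$ the signal

$$z_k=\ell_k(q(t_k))+\eta e'_k.$$

Here $\ell_k$ is a 1-Lipschitz vector function chosen from their earlier information. The $e'_k$ are standard Gaussian vectors, independent of one another and of all other randomness. The neighbors choose $x(t_{k+1})$ as any function of $z_0,\dots,z_k$ and private randomness, subject to $\|x(t_{k+1})-x(t_k)\|\le V/N$.

For a suitable $\eta$, this class contains speed-limited neighbors that measure noisy angles to the robot, share them among themselves, and run any controller.

### 2.4 Problem formulation

A *policy* chooses an estimate $\hat x_k$ and the next position $q(t_{k+1})$ from $y_0,\dots,y_k$ and private randomness. The path $q$ starts at $0$, is linear between sampling instants, has speed at most $v$, and satisfies $\|q\|\le\rho$. Our objective is to find the order of

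$$E_N(\mathcal C)=\inf_{\text{policies}}\ \sup_{\text{neighbors in }\mathcal C}\ \sup_{k\ge N}\ \mathbb E\,\|\hat x_k-x(t_k)\|,\qquad \mathcal C\in\{\mathcal B,\mathcal R\}.$$

The neighbors may know the policy, but not its random choices.

## 3 Relative localization of bounded-gain neighbors

A short excursion in a random direction gives a noisy but nearly unbiased measurement of $\partial_qh$. We regard these measurements as the output of a new, slower sensor and repeat the construction.

Choose lengths $\tau_0=1/N,\tau_1,\dots,\tau_{\kappa+1}$ by letting $N\tau_j$ be the largest power of two not exceeding $N^{1-3^{-j}}$. Then

$$\tau_j\asymp N^{-1/3^j},\qquad \tau_{j-1}\asymp\tau_j^3. \tag{3}$$

Divide time into consecutive *$j$-blocks* of length $\tau_j$. A $j$-block consists of $M=\tau_j/\tau_{j-1}$ blocks of level $j-1$, and $M$ is even for large $N$. Put $\psi(s)=\min(s,1-s)$. For $0\le l<M$, put

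$$\psi_l=\psi(l/M),\qquad c_l=\frac{\psi_l-1/4}{\sum_i(\psi_i-1/4)^2}.$$

These weights satisfy

$$\sum_lc_l=0,\qquad \sum_lc_l\psi_l=1,\qquad |c_l|\le C/M. \tag{4}$$

**Algorithm 1** (nested random probing).

1. For each $j$-block with $1\le j\le\kappa$, draw an independent uniform sign vector $\xi\in\{\pm1\}^r$. If the block starts at $t_*$, set $q^j(t)=a\tau_j\,\psi((t-t_*)/\tau_j)\,\xi$ on it, where $a=v/(\kappa\sqrt r)$.
2. Move along $q=\sum_{j=1}^{\kappa}q^j$.
3. The output of a $0$-block is its measurement. For $1\le j\le\kappa$, the output of a $j$-block whose sub-blocks have outputs $Y_0,\dots,Y_{M-1}$, written as column vectors, is
$$Y=\Big(\frac1M\sum_lY_l,\ \ \frac1{a\tau_j}\sum_lc_lY_l\,\xi^{\mathrm T}\Big). \tag{5}$$
4. At the end of each $(\kappa+1)$-block, let $\bar Y$ be the mean output of its $\kappa$-blocks. Return a minimizer $\hat x\in\mathcal K$ of $\|J_\kappa(\hat x,0)-\bar Y\|$, and hold it until the next update.

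The path has speed at most $v$ and amplitude at most $v\tau_\kappa$, so it is admissible for large $N$. The algorithm stores a fixed number of running sums and uses no prior density.

**Theorem 1.** *Under Assumption 1,*

$$E_N(\mathcal B)\asymp N^{-1/3^{\kappa+1}}\quad\text{if }\kappa<\infty,\qquad E_N(\mathcal B)\asymp1\quad\text{if }\kappa=\infty.$$

*For finite $\kappa$, Algorithm 1 attains the upper bound. This upper bound requires only (2) and holds for every $\rho>0$.*

The upper bound is proved in Appendix I and the lower bound in Appendix II.

**Remark 1.** If $\kappa\ge1$, no path $q$ fixed in advance makes the worst-case error vanish, however exciting it is. Apply Lemma 1 with $\mu=1$ and let $u$ be a unit vector in the last coordinate group. For small $\epsilon$, the trajectory $x(t)=X(\epsilon tu,q(t))$ has speed $O(\epsilon)$ on $[0,1]$. It gives the same measurements as $x\equiv x^\circ$ and ends at distance at least $c\epsilon$ from $x^\circ$.

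## 4 Relative localization of noise-limited neighbors

A full-speed excursion of duration $\tau$ has signal-to-noise ratio of order $N\tau^3$, both for the robot and for its neighbors. When this ratio is large, noise-limited neighbors can imitate the excursion. The robot therefore uses excursions that are individually almost undetectable, and combines many of them using the signs that only it knows.

**Theorem 2.** *Under Assumption 1,*

$$E_N(\mathcal R)\asymp\begin{cases}N^{-1/3},&\kappa=0,\\ N^{-1/13},&\kappa=1,\\ 1,&2\le\kappa\le\infty.\end{cases}$$

*For $\kappa=1$, the upper bound is attained by Algorithm 1 with $\tau_1\asymp N^{-5/13}$ and $\tau_2\asymp N^{-1/13}$, where $N\tau_1$ and $N\tau_2$ are powers of two. The upper bounds for $\kappa\le1$ require only (2) and hold for every $\rho>0$.*

The proof is given in Appendix III.

## 5 The order of an angle set

Let the robot be at $q=0$. Write $\alpha_{jl}$ for the interior angle between neighbors $j$ and $l$, and $\gamma_{jl}=\nabla_q\alpha_{jl}$ for its gradient.

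**Proposition 1.** *Suppose that the robot measures $\alpha_{12},\alpha_{13},\alpha_{23}$ and that $x_1,x_2,x_3$ are linearly independent. Put*

$$\chi=\frac{\cos\alpha_{23}-\cos\alpha_{12}\cos\alpha_{13}}{\sin\alpha_{12}\sin\alpha_{13}}.$$

*Then $|\chi|<1$ and*

$$\frac1{\|x_2\|\|x_3\|}=\frac{\gamma_{12}^{\mathrm T}\gamma_{13}-\frac\chi2\big(\|\gamma_{12}\|^2+\|\gamma_{13}\|^2-\|\gamma_{23}\|^2\big)}{(1-\chi^2)\sin\alpha_{12}\sin\alpha_{13}}. \tag{6}$$

*Moreover, (2) holds with $\kappa=1$ on every compact set on which $\det[x_1,x_2,x_3]$ is everywhere positive or everywhere negative.*

For a general angle set, form the *angle graph*. Its vertices are the neighbors, and $jl$ is an edge if $\alpha_{jl}$ is measured. A vertex is *marked* if its vertical angle is measured.

**Theorem 3.** *For one robot measuring interior and vertical angles in 3-D, almost every configuration is regular and has the following order:*

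*a) $\kappa=1$ if every component of the angle graph has a marked vertex or at least three edges;*

*b) $\kappa=\infty$ if some unmarked vertex is isolated;*

*c) $\kappa=2$ in all other cases.*

Both results are proved in Appendix IV. Together with Theorems 1 and 2, they give the following orders of the minimax error near almost every configuration.

| Angles measured by the robot | Bounded-gain neighbors | Noise-limited neighbors |
|---|---|---|
| All interior angles among three or more neighbors | $N^{-1/9}$ | $N^{-1/13}$ |
| Interior angles forming a tree on four or more neighbors | $N^{-1/9}$ | $N^{-1/13}$ |
| Two interior angles among three neighbors | $N^{-1/27}$ | $1$ |
| The interior angle between two neighbors | $N^{-1/27}$ | $1$ |

## 6 Extensions

### 6.1 Other sensors and partial communication

Theorems 1 and 2 apply to any smooth $h$, including mixtures of distances, bearings and angles. Robots that share their data can be treated as one observer. Their self-displacements are stacked in $q$, and local coordinates for the relative poses of their frames are included in $x$. A robot whose odometer has failed contributes its position to $x$.

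### 6.2 Odometry drift

In the angle model, suppose that the robot's true position is $q+d(t)$, where $d$ is an unknown drift of bounded rate that does not depend on the probing. Replacing $x_j$ by $x_j-d$ gives model (1) again, with a larger $V$ and the same relative positions. The upper bounds apply as long as the shifted configuration stays in $\mathcal K$.

## 7 Conclusion

We have determined the minimax order of the localization error near regular configurations, for every smooth sensor and two classes of silent neighbors. For the angles measured by one robot at a generic configuration, a condition on the angle graph decides which rate applies. The results favor angle sets of order one: at order two, the error decreases very slowly or cannot be made to vanish.

The rates are asymptotic, and we have not optimized the constants. The lower bounds assume a small, fixed range of motion for the robot, and that of Theorem 1 uses $L>0$. Acceleration limits and Brownian odometry errors are not covered.

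## Appendix I: Proof of the upper bound in Theorem 1

Fix a law $w$ in $\mathcal B$ and a $j$-block starting at $t_*$, with $0\le j\le\kappa$. Let $\mathcal G$ be the $\sigma$-field generated by:

- the noise at instants before $t_*$;
- the signs of all blocks that start before $t_*$;
- the signs of blocks of level above $j$ that start at $t_*$.

We claim that the output of the block satisfies

$$\big\|\mathbb E[Y\mid\mathcal G]-J_j(x(t_*),q(t_*))\big\|\le C\tau_j,\qquad \mathbb E[\|Y\|^2\mid\mathcal G]\le C. \tag{7}$$

For $j=0$ this follows from (1). Suppose that it holds at level $j-1$, and let the sub-blocks start at times $t^{(l)}$. Their $\sigma$-fields increase with $l$, and each contains $\mathcal G$, the sign $\xi$ of the $j$-block, and the earlier outputs. Hence

$$Y_l=F_l+b_l+m_l,\qquad F_l=J_{j-1}\big(x(t^{(l)}),q(t^{(l)})\big).$$

Here $\|b_l\|\le C\tau_{j-1}$, and the $m_l$ are martingale differences with bounded conditional second moments. Since $F_l=F_0+O(\tau_j)$, the first component of (5) satisfies the claim.

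Consider the second component. By (3) and (4), the $b_l$ contribute $O(\tau_{j-1}/\tau_j)=O(\tau_j^2)$. The contribution of the $m_l$ has conditional mean zero and conditional second moment at most

$$\frac{C}{M\tau_j^2}=\frac{C\tau_{j-1}}{\tau_j^3}=O(1).$$

To treat the $F_l$, let $\bar q=\sum_{i>j}q^i$. Let $\bar x$ solve $\dot{\bar x}=w(t,\bar x,\bar q)$ with $\bar x(t_*)=x(t_*)$. On the block, both paths are $\mathcal G$-measurable. Since $\|q-\bar q\|\le C\tau_j$, Gronwall's inequality gives $\|x-\bar x\|\le C\tau_j^2$.

The probes of level below $j$ vanish at $t^{(l)}$, so $q(t^{(l)})=\bar q(t^{(l)})+a\tau_j\psi_l\xi$. Taylor's theorem yields

$$F_l=\bar F_l+a\tau_j\psi_lP\xi+O(\tau_j^2),$$

where $\bar F_l=J_{j-1}(\bar x(t^{(l)}),\bar q(t^{(l)}))$ and $P=\partial_qJ_{j-1}(x(t_*),q(t_*))$. By (4), the $F_l$ contribute

$$Z\xi^{\mathrm T}+P\xi\xi^{\mathrm T}+O(\tau_j),\qquad Z=\frac1{a\tau_j}\sum_lc_l(\bar F_l-\bar F_0). \tag{8}$$

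The vector $Z$ is bounded and $\mathcal G$-measurable, while $\mathbb E[\xi\mid\mathcal G]=0$ and $\mathbb E[\xi\xi^{\mathrm T}\mid\mathcal G]=I$. So (8) is bounded and has conditional mean $P+O(\tau_j)$. This proves (7).

Now put $T=\tau_{\kappa+1}\le1$. At any $t\ge1$, the latest completed $(\kappa+1)$-block started at most $2T$ earlier. Average (7) over its $\kappa$-blocks, using the orthogonality of martingale differences, the speed bound on $x$, and $\|q\|\le v\tau_\kappa$. This gives

$$\mathbb E\|\bar Y-J_\kappa(x(t),0)\|\le CT+C(\tau_\kappa/T)^{1/2}=O(T).$$

By the choice of $\hat x$, we have $\|J_\kappa(\hat x,0)-J_\kappa(x(t),0)\|\le2\|\bar Y-J_\kappa(x(t),0)\|$. Inequality (2) completes the proof. ∎

## Appendix II: Proof of the lower bound in Theorem 1

The first lemma provides the familiar triangular coordinates of nonlinear observability theory. We write $\varphi_{\le j}=(\varphi_0,\dots,\varphi_j)$ and $d_{-1}=0$.

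**Lemma 1.** *Let $x^\circ$ be a regular interior point of $\mathcal K$, and let $\mu\ge0$ be an integer with $d_{\mu-1}<n$. There are a ball $\mathcal U\subset\mathcal K$ about $x^\circ$, a number $\rho_0>0$, and a smooth map $\varphi=(\varphi_0,\dots,\varphi_\mu)$ from $\mathcal U\times\{\|q\|\le2\rho_0\}$ to $\mathbb R^n$, with $\varphi_\mu$ nonempty, such that:*

*a) $x$ is a Lipschitz function of $(\varphi,q)$;*

*b) for $j<\mu$, the entries of $\varphi_{\le j}$ are entries of $J_j$, and $J_j$ is a Lipschitz function of $(\varphi_{\le j},q)$;*

*c) for small $\zeta$ and $\|p\|\le2\rho_0$, the equation $\varphi(X,p)=\varphi(x^\circ,p)+\zeta$ has a smooth solution $X(\zeta,p)\in\mathcal U$ with $c\|\zeta\|\le\|X-x^\circ\|\le C\|\zeta\|$.*

*Proof.* For $j=0,\dots,\mu-1$ in turn, choose $d_j-d_{j-1}$ entries $\varphi_j$ of $J_j$ so that $\partial_x\varphi_{\le j}$ has rank $d_j$ at $(x^\circ,0)$. Choose coordinates of $x$ as $\varphi_\mu$ to complete the rank to $n$. Then $(x,q)\mapsto(\varphi,q)$ maps a neighborhood of $(x^\circ,0)$ diffeomorphically onto a small box.

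By constancy of the rank, the rows of $\partial_xJ_j$ lie in the row space of $\partial_x\varphi_{\le j}$ on this neighborhood. Thus, on the box, $J_j$ does not depend on the remaining entries of $\varphi$. Restricting to a smaller neighborhood gives all the assertions. ∎

We use Lemma 1 for finitely many values of $\mu$, and take the smallest $\rho_0$ in Assumption 1.

The next lemma is a sequential form of Le Cam's two-point method. Call a density $f$ *shift-regular* if

$$\int\sqrt{f(u)f(u-\delta)}\,du\ge1-C_0\|\delta\|^2\qquad\text{for all }\delta.$$

This holds whenever $\sqrt f$ is continuously differentiable with square-integrable gradient, because the left side equals $1-\frac12\|\sqrt{f(\cdot-\delta)}-\sqrt f\|_{L^2}^2$.

**Lemma 2.** *Fix a policy. Consider two experiments driven by independent variables $\Omega,\omega_1,\dots,\omega_K$. Suppose that $\Omega$ includes the policy's randomness and that the $\omega_i$ have shift-regular densities with a common constant $C_0$. Let*

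$$\omega_i'=\omega_i+\delta_i(\Omega,\omega_1,\dots,\omega_{i-1}),\qquad\|\delta_i\|\le b_i(\Omega),\qquad 2C_0\,\mathbb E\sum_ib_i^2\le\tfrac1{16}.$$

*Suppose that the first experiment run on $(\Omega,\omega)$ and the second run on $(\Omega,\omega')$ give the same measurements up to time $1$. If their states at time $1$ differ by at least $\Lambda$ with probability at least $3/4$, then one of the experiments, run on $(\Omega,\omega)$, has $\mathbb E\|\hat x_N-x(1)\|\ge\Lambda/8$.*

*Proof.* Condition on $\Omega$. The map $\omega\mapsto\omega'$ is triangular and invertible. So $\omega'$ has density $\prod_if_i(u_i-\tilde\delta_i(u_1,\dots,u_{i-1}))$, with $\|\tilde\delta_i\|\le b_i$.

Integrating from the last variable to the first shows that the Hellinger affinity $A$ of the laws of $\omega$ and $\omega'$ is at least $1-C_0\sum b_i^2$. Their total variation distance is at most $\sqrt{2(1-A)}$ (Tsybakov 2009, Section 2.4). By Jensen's inequality, the laws of $(\Omega,\omega)$ and $(\Omega,\omega')$ are within $1/4$ in total variation.

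The coupled runs return the same estimate. With probability at least $3/4$, one of them therefore has error at least $\Lambda/2$. After replacing $\omega'$ by $\omega$, the two probabilities of such an error still sum to at least $1/2$. ∎

**The case $\kappa<\infty$.** The neighbors will move each group $\varphi_j$ randomly on its own time scale $\tau_{j+1}$. Small changes of these random motions then hide a displacement of $\varphi_\kappa$.

*Step 1: random neighbors.* Apply Lemma 1 with $\mu=\kappa$, and put $T=\tau_{\kappa+1}$. The neighbors start at $x^\circ$ and rest outside $[1-T,1]$. Count blocks from time $1-T$. On this interval let

$$\dot x=(\partial_x\varphi(x,q))^{-1}\omega(t),\qquad\omega=(\omega_0,\dots,\omega_\kappa). \tag{9}$$

The component $\omega_j$ has the dimension of $\varphi_j$ and is constant on each $(j+1)$-block. All these values are independent, with fixed shift-regular densities supported in small balls.

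Extend the matrix in (9) to a smooth matrix of compact support. If the balls are small enough, every realization satisfies the bounds $V$ and $L$. Since $T\to0$, it also stays in $\mathcal U$ for large $N$, and so belongs to $\mathcal B$. By Lemma 1, along the motion,

$$\dot\varphi_j=G_j(\varphi_{\le j+1},q)\,\dot q+\omega_j,\qquad h=H(\varphi_0,q), \tag{10}$$

where $G_j$ and $H$ are Lipschitz and $\varphi_{\le\kappa+1}$ means $\varphi$.

*Step 2: a second run.* Fix a policy and a small $\epsilon>0$. The constants below do not depend on either. Given a run, drive a second state $x'$ by the same path $q$ and by $\omega+\delta$. Put $\Delta=\varphi(x',q)-\varphi(x,q)$.

Take $\delta_\kappa=\epsilon u$ for a unit vector $u$. For $j<\kappa$, on a $(j+1)$-block starting at $t_*$, take

$$\delta_j=-\Delta_j(t_*)/\tau_{j+1}.$$

Also shift $e_k$ by $(h(x,q)-h(x',q))/\sigma$, evaluated at $t_k$. When the variables are ordered in time, each shift depends only on earlier variables and the policy's randomness. By induction on $k$, the shifted variables produce the same measurements and the same path $q$, with state $x'$.

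*Step 3: size of the difference.* Let $S_j=\sum_{i\le j}\sup_t\|\Delta_i(t)\|$. The supremum runs over $[1-T,1]$, stopped if $x'$ leaves $\mathcal U$. For $j<\kappa$, equation (10) gives on each $(j+1)$-block

$$\Delta_j(t)=\Big(1-\frac{t-t_*}{\tau_{j+1}}\Big)\Delta_j(t_*)+O(\tau_{j+1}S_{j+1}).$$

The first term vanishes at the end of the block, and $\Delta(1-T)=0$. Hence $\Delta_j=O(\tau_{j+1}S_{j+1})$ at all block endpoints, and therefore at all times. Since $\tau_j$ and $S_j$ are nondecreasing in $j$,

$$S_j\le C\tau_{j+1}S_{j+1},\qquad\|\delta_j\|\le CS_{j+1}\qquad(j<\kappa). \tag{11}$$

For the last group,

$$\Delta_\kappa(t)=\epsilon(t-1+T)u+O(TS_\kappa). \tag{12}$$

Thus $S_\kappa\le\epsilon T+CTS_\kappa$, and so $S_\kappa\le2\epsilon T$ for large $N$. In particular, $x'$ never leaves $\mathcal U$. By (3) we have $\tau_i^2\asymp\tau_{i-1}/\tau_i$. Iterating (11) therefore gives

$$S_j^2\le C\epsilon^2\prod_{i=j+1}^{\kappa+1}\tau_i^2\le C\epsilon^2\,\frac{\tau_j}{T}\qquad(0\le j\le\kappa). \tag{13}$$

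*Step 4: total shift.* There is one shift $\delta_\kappa$, of size $\epsilon$. For each $j<\kappa$ there are $T/\tau_{j+1}$ shifts $\delta_j$, each of squared size at most $C\epsilon^2\tau_{j+1}/T$ by (11) and (13). There are $T/\tau_0$ shifts of the measurement noise, each of squared size at most $CS_0^2\le C\epsilon^2\tau_0/T$.

These deterministic bounds sum to at most $C\epsilon^2$. On the other hand, (12) gives $\|x'(1)-x(1)\|\ge c\epsilon T$. Apply Lemma 2 with a small fixed $\epsilon$ and both experiments equal to (9). The mean error is at least $cT$, so some realization of (9) forces an error of this order.

**The case $\kappa=\infty$.** Choose $j$ with $d_j=d_{j+1}$ and apply Lemma 1 with $\mu=j+2$. The group $\varphi_{j+1}$ is empty. For stationary neighbors, $\varphi_{\le j}$ therefore satisfies a closed equation $\dot\varphi_{\le j}=G(\varphi_{\le j},q)\dot q$ with $G$ Lipschitz.

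By Lemma 1c), two distinct states in $\mathcal U$ have the same value of $\varphi_{\le j}(\cdot,0)$. Held stationary, they give the same measurements under every policy. The error is thus bounded below by a constant. It is bounded above because $\mathcal K$ is compact. ∎

## Appendix III: Proof of Theorem 2

### The case $\kappa=0$

Let $T\asymp N^{-1/3}$. Averaging the measurements over a window of length $T$ gives error $O(T+(NT)^{-1/2})=O(T)$.

For the lower bound, compare $x\equiv x^\circ$ with $x(t)=x^\circ+\epsilon(t-1+T)_+u$, where $u$ is a unit vector. Here and below, the neighbors stop at time $1$. The measurements can be matched by noise shifts whose squared bounds sum to $O(\epsilon^2NT^3)=O(\epsilon^2)$. Lemma 2 gives the result.

### The upper bound for $\kappa=1$

Write $T=\tau_2$ and $\tau=\tau_1\asymp T^5$, so that $N\tau^3\asymp T^2$. For a $1$-block starting at $t_*$, let $\mathcal G$ be generated by the neighbors' private randomness and all earlier signs and noise. At the $l$th instant of the block,

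$$h\big(x(t^{(l)}),q(t^{(l)})\big)=h(x(t^{(l)}),0)+a\tau\psi_lP\xi+O(\tau^2),\qquad P=\partial_qh(x(t_*),0).$$

So the second component of (5) is $Z\xi^{\mathrm T}+P\xi\xi^{\mathrm T}+O(\tau)$ plus a noise term, where

$$Z=\frac1{a\tau}\sum_lc_l\big(h(x(t^{(l)}),0)-h(x(t_*),0)\big).$$

The noise term has conditional mean zero and second moment $O(1/(N\tau^3))=O(T^{-2})$.

The vector $Z$ is bounded. Given $\mathcal G$, it is a function of the signals $z_k$ received during the block. For two values of $\xi$ and the same earlier signals, the means of $z_k$ differ by at most $v\tau$. By the chain rule, the Kullback–Leibler divergence between the two laws of these signals is at most $N\tau(v\tau)^2/(2\eta^2)=O(T^2)$.

By Pinsker's inequality, $\mathbb E[Z\mid\mathcal G,\xi]$ varies by $O(T)$ with $\xi$. Hence $\mathbb E[Z\xi^{\mathrm T}\mid\mathcal G]=O(T)$. The block output thus has conditional mean $J_1(x(t_*),0)+O(T)$ and conditional second moment $O(T^{-2})$.

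We average $T/\tau\asymp T^{-4}$ outputs, so the martingale part has second moment $O(T^2)$. The proof ends as in Appendix I.

### A tracker for the neighbors

The lower bounds use the signals $z_k=q(t_k)+\eta e_k'$. The neighbors need a speed-limited estimate of $q$ whose error is almost unaffected by $q$.

**Lemma 3.** *Let $N\tau$ be a positive integer, put $s=(N\tau)^{-1/2}$, and suppose that $\tau\le Cs$. There is a path $\hat q$ of speed at most $Cs/\tau$, with $\hat q(t_{k+1})$ computed from $z_0,\dots,z_k$, that has the following property. Let $\nu$ be the path obtained from the same noise when $q\equiv0$. Then, for every admissible $q$,*

$$\|\nu(t)\|\le sD(t),\qquad\|\hat q(t)-q(t)-\nu(t)\|\le\tau D(t).$$

*Here $D(t)\ge1$ depends only on the noise $e'$, and each of its moments is bounded uniformly in $t$ and $N$.*

*Proof.* We treat each coordinate separately. The mean signal on the $b$th interval $[(b-1)\tau,b\tau)$ is $\bar q_b+g_b$, where $\bar q_b$ is the mean of the sampled positions and the $g_b$ are independent $\mathcal N(0,\eta^2s^2)$ variables. Put $p_0=\bar q_0=g_0=0$. Fix a large constant $B$ with $v\tau\le Bs/2$.

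Let $p_b$ be the point of $[p_{b-1}-Bs,\,p_{b-1}+Bs]$ nearest to $\bar q_b+g_b$. The path $\hat q$ is zero on the first interval, and moves linearly from $p_{b-1}$ to $p_b$ on interval $b+1$.

Put $u_b=p_b-\bar q_b$, and let $u_b^\circ$ be its value when $q\equiv0$. Then $u_b$ is the point nearest to $g_b$ in the interval of radius $Bs$ centered at $u_{b-1}-(\bar q_b-\bar q_{b-1})$. Since $|\bar q_b-\bar q_{b-1}|\le v\tau$, induction bounds both $|u_b-g_b|$ and $|u_b^\circ-g_b|$ by the solution of the queueing recursion (Lindley 1952)

$$W_0=0,\qquad W_b=\big(W_{b-1}+|g_{b-1}|+|g_b|-Bs/2\big)_+.$$

Let $A_b=b-\max\{i\le b:W_i=0\}$. If $A_b=l\ge1$, then $\sum_{i=b-l}^b|g_i|>lBs/4$. Markov's inequality gives

$$\mathbb P(A_b=l)\le\big(\mathbb Ee^{|g_1|/s}\big)^{l+1}e^{-lB/4}\le e^{-l}$$

for large $B$. Also $W_b\le2\sum_{i=b-A_b}^b|g_i|$. Splitting according to the value of $A_b$ and applying the Cauchy–Schwarz inequality shows that each moment of $A_b$ and of $W_b/s$ is uniformly bounded.

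When $W_b=0$, we have $u_b=u_b^\circ$. The nearest point is a 1-Lipschitz function of the interval's center, so $|u_b-u_b^\circ|$ grows by at most $v\tau$ per step. Therefore

$$|u_b-u_b^\circ|\le v\tau A_b,\qquad|u_b^\circ|\le|g_b|+W_b.$$

On interval $b+1$, the value $q(t)$ is within $3v\tau$ of both $\bar q_{b-1}$ and $\bar q_b$. So we may take for $D(t)$ a constant times the sum of $1+A_i+(|g_i|+W_i)/s$ over $i\in\{b-1,b\}$ and over all coordinates. On the first interval a constant suffices. ∎

In particular, $\|\hat q-q\|\le CsD$. Let $\Pi$ be the projection onto the ball of radius $2\rho$ about $0$. For any vector $z$ and any $q$ with $\|q\|\le\rho$,

$$\|\Pi z-q\|\le\|z-q\|,\qquad\|\Pi z-z\|\le\|z-q\|^2/\rho. \tag{14}$$

The second inequality holds because $\Pi z\ne z$ implies $\|z-q\|\ge\rho$.

### The lower bound for $\kappa\ge2$

Apply Lemma 1 with $\mu=2$, and let $u$ be a unit vector in the last coordinate group. Use the tracker with $\tau\asymp s\asymp N^{-1/3}$. Compare $x\equiv x^\circ$ with

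$$x'(t)=X(\epsilon tu,\Pi\hat q(t)).$$

Since $X(0,\cdot)=x^\circ$, we have $\|\partial_pX(\zeta,p)\|\le C\|\zeta\|$. So $x'$ has speed at most $C\epsilon$ and belongs to $\mathcal R$ for a small fixed $\epsilon$.

By Lemma 1b), $J_1(x',\Pi\hat q)=J_1(x^\circ,\Pi\hat q)$. Taylor's theorem and (14) give

$$\|h(x',q)-h(x^\circ,q)\|\le Cs^2D^2.$$

Include $e'$ in $\Omega$ and match the measurements by shifting the $e_k$. The squared bounds have expected sum $O(Ns^4)=o(1)$, while $\|x'(1)-x^\circ\|\ge c\epsilon$. Lemma 2 gives $E_N(\mathcal R)\ge c$.

### The lower bound for $\kappa=1$

Apply Lemma 1 with $\mu=1$, and let $u$ be a unit vector in the last coordinate group. Take

$$T=N^{-1/13},\qquad\tau\asymp T^5,\qquad s\asymp T^4,\qquad\theta(t)=\epsilon(t-1+T)_+.$$

With $\partial_q$ denoting the derivative in the second argument, define

$$\Gamma(\theta,p)=\partial_q\varphi_0(X(\theta u,p),p)-\partial_q\varphi_0(x^\circ,p).$$

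This function is smooth and satisfies $\|\Gamma\|\le C\theta$. Let $e'$ and $e''$ be independent standard Gaussian noise sequences. We compare two strategies.

*Strategy A imitates the robot.* Its signals have noise $e'$. It computes $p=\Pi\hat q$ and sets $x^A=X(\theta u,p)$.

*Strategy B imitates only the tracking noise of A.* Its signals have noise $e''$, which gives a projected tracker $\tilde p$ with associated bound $\tilde D$. It uses $e'$ as private randomness to compute $\nu$, and sets

$$x^B=X\big((-\Gamma(\theta,\tilde p)\,\Pi\nu,\ 0),\ \tilde p\big).$$

Each state is a smooth function of $\theta$ and of bounded paths of speed $O(s/\tau)$, and it equals $x^\circ$ when $\theta=0$. Its speed is therefore at most $C(\epsilon+\epsilon Ts/\tau)=O(\epsilon)$. Both strategies belong to $\mathcal R$ for small $\epsilon$.

Run them along the same path $q$. The function $\varphi_0(x^A,\cdot)-\varphi_0(x^\circ,\cdot)$ vanishes at $p$ and has derivative $\Gamma(\theta,p)$ there. By Lemma 3 and (14), $q-p=O(sD)$ and $q-p=-\nu+O(\tau D+s^2D^2)$. Hence

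$$\varphi_0(x^A,q)-\varphi_0(x^\circ,q)=-\Gamma(\theta,q)\nu+O(\epsilon T\tau D+s^2D^2).$$

The function $\varphi_0(x^B,\cdot)-\varphi_0(x^\circ,\cdot)$ equals $-\Gamma(\theta,\tilde p)\Pi\nu$ at $\tilde p$. Its derivative is $O(\|x^B-x^\circ\|)=O(sD)$. Also $q-\tilde p=O(s\tilde D)$ and $\Pi\nu-\nu=O(s^2D^2)$. Hence

$$\varphi_0(x^B,q)-\varphi_0(x^\circ,q)=-\Gamma(\theta,q)\nu+O\big(s^2(D+\tilde D)^2\big).$$

The leading terms agree. Since $h$ is a Lipschitz function of $(\varphi_0,q)$,

$$\|h(x^A,q)-h(x^B,q)\|\le C\big(\epsilon T\tau D+s^2(D+\tilde D)^2\big),$$

and the difference vanishes before time $1-T$. Include $e'$ and $e''$ in $\Omega$, and match the measurements by shifting the $e_k$. The squared bounds have expected sum at most

$$CNT(\epsilon^2T^{12}+T^{16})=C\epsilon^2+o(1).$$

At time $1$ we have $\|x^A-x^\circ\|\ge c\epsilon T$ and $\|x^B-x^\circ\|\le C\epsilon TsD$. So the states differ by at least $c\epsilon T/2$ with probability tending to one. For a small fixed $\epsilon$, Lemma 2 gives $E_N(\mathcal R)\ge cN^{-1/13}$. ∎

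## Appendix IV: Proofs of Proposition 1 and Theorem 3

Put $\lambda_j=1/\|x_j\|$, $b_j=\lambda_jx_j$ and $u_j=\lambda_jb_j$. Write $c_{jl}$ and $s_{jl}$ for the cosine and sine of $\alpha_{jl}$. Define the unit vectors

$$t_{jl}=\frac{b_l-c_{jl}b_j}{s_{jl}},\qquad n_{jl}=\frac{b_j\times b_l}{s_{jl}}.$$

Differentiating the angle gives

$$\gamma_{jl}=\lambda_jt_{jl}+\lambda_lt_{lj}=n_{jl}\times(u_j-u_l). \tag{15}$$

Thus $\gamma_{jl}$ lies in the plane of $x_j$ and $x_l$, and $\|\gamma_{jl}\|=\|u_j-u_l\|\ne0$.

### Proof of Proposition 1

We have $\chi=t_{12}^{\mathrm T}t_{13}$, and linear independence gives $|\chi|<1$. Since $t_{l1}=s_{1l}b_1-c_{1l}t_{1l}$, equation (15) becomes

$$\gamma_{1l}=(\lambda_1-c_{1l}\lambda_l)t_{1l}+s_{1l}\lambda_lb_1.$$

Put $A=(\lambda_1-c_{12}\lambda_2)(\lambda_1-c_{13}\lambda_3)$ and $B=s_{12}s_{13}\lambda_2\lambda_3$. Then $\gamma_{12}^{\mathrm T}\gamma_{13}=\chi A+B$, and

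$$\tfrac12\big(\|\gamma_{12}\|^2+\|\gamma_{13}\|^2-\|\gamma_{23}\|^2\big)=(u_1-u_2)^{\mathrm T}(u_1-u_3)=A+\chi B.$$

Eliminating $A$ proves (6).

Permuting the indices gives all three products $\lambda_j\lambda_l$, and hence all three distances. The distances, the angles and the sign of the determinant fix $(x_1,x_2,x_3)$ up to a rotation about the robot.

The three gradients are nonzero and lie in three planes whose common intersection is $\{0\}$. So two of them are linearly independent. The gradients rotate with the configuration, and they therefore fix the rotation.

All these steps are locally smooth. Thus $J_1(\cdot,0)$ is an injective immersion on the set where the determinant has a given sign. Its inverse is Lipschitz on the image of any compact subset, which is (2). ∎

### Proof of Theorem 3

The function $h$ depends only on the differences $x_j-q$. It is analytic on the connected open set where these differences are nonzero, nonvertical and pairwise nonparallel. Each $\partial_xJ_j$ has its maximal rank on an open set of full measure, so almost every configuration is regular. Scale invariance gives $\kappa\ge1$. Case b) is immediate, because $h$ does not depend on the isolated neighbor.

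*Step 1: a vertical angle.* Let $\beta$ be the vertical angle of neighbor $j$, and let $e_z$ be the vertical unit vector. Then $g=\nabla_q\cos\beta=-\lambda_j(e_z-b_j\cos\beta)$. If $\sin\beta\cos\beta\ne0$, it follows that

$$\lambda_j=\frac{\|g\|}{\sin\beta},\qquad b_j=\frac{e_z+g/\lambda_j}{\cos\beta}.$$

So $x_j$ is a smooth function of $J_1$.

*Step 2: second derivatives of one interior angle.* Identify the plane of $x_j$ and $x_l$ with $\mathbb C$, oriented by $n_{jl}$. On this plane, $\alpha_{jl}=\operatorname{Im}F(q)$ with $F(q)=\log\frac{x_l-q}{x_j-q}$. At $q=0$,

$$F'=\frac1{x_j}-\frac1{x_l},\qquad\frac{F''}{F'}=\frac1{x_j}+\frac1{x_l}. \tag{16}$$

By reflection symmetry, the Hessian $\mathsf H$ of $\alpha_{jl}$ in $q$ maps this plane into itself. The gradient is $\gamma=\mathrm i\overline{F'}$, and

$$\langle\mathsf H\gamma,\mathrm i\gamma\rangle=-\operatorname{Re}\big(F''\,\overline{F'}^{\,2}\big)=-|F'|^2(\lambda_j^2-\lambda_l^2).$$

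If $\lambda_j\ne\lambda_l$, the plane is therefore spanned by $\gamma$ and $\mathsf H\gamma$. Its orientation is fixed locally by continuity. Then (16) expresses $x_j$ and $x_l$ locally as smooth functions of $J_2$. Together with Step 1, this proves $\kappa\le2$ outside case b).

*Step 3: small components.* An unmarked component with $k\in\{1,2\}$ edges has $3(k+1)$ unknown coordinates. Only $4k<3(k+1)$ entries of $J_1$ depend on them. Hence $d_1<n$, which proves c).

*Step 4: first derivatives of one interior angle.* Use $u_j,u_l$ as coordinates. The differential of $(\alpha_{jl},\gamma_{jl})$ has rank four. Indeed, rotations and scalings about the robot preserve $\alpha_{jl}$ and move $\gamma_{jl}$ in all three directions, and $d\alpha_{jl}\ne0$. The kernel $K_{jl}$ is thus two-dimensional. It contains the following two motions.

- Rotation about $\gamma_{jl}$. By (15), it gives $\dot u_j=-\big(u_j^{\mathrm T}(u_j-u_l)\big)n_{jl}$, which is nonzero almost everywhere.
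- The translation $\dot u_j=\dot u_l=x_j-x_l$. It preserves $n_{jl}$ and $u_j-u_l$, and hence $\gamma_{jl}$. It also gives $\dot\alpha_{jl}=n_{jl}^{\mathrm T}\big((x_l-x_j)\times(x_j-x_l)\big)=0$.

Almost everywhere, the map from $K_{jl}$ to $\dot u_j$ is therefore injective, and by symmetry so is the map to $\dot u_l$. Both images are the plane spanned by $n_{jl}$ and $x_j-x_l$. This plane is orthogonal to $o_{jl}$, the point of the line $x_jx_l$ nearest to the robot.

For fixed $x_j$ and varying $x_l$, the point $o_{jl}$ covers a dense subset of the sphere with diameter $[0,x_j]$. These points span $\mathbb R^3$.

*Step 5: case a).* Consider a motion in the kernel of $\partial_xJ_1$. By the injectivity in Step 4, if it vanishes at one vertex, it vanishes on that vertex's component. By Step 1, it vanishes at every marked vertex. A connected graph with at least three edges contains one of the following subgraphs.

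- A triangle. The motion vanishes on it by the proof of Proposition 1.
- A star with center $j$ and three leaves $l$. The velocity $\dot u_j$ is orthogonal to the three vectors $o_{jl}$. They are linearly independent for suitable positions of the leaves, and then $\dot u_j=0$.
- A path $i,j,l,i'$. The motion of the middle edge lies in $K_{jl}$ and satisfies $o_{ji}^{\mathrm T}\dot u_j=0$ and $o_{li'}^{\mathrm T}\dot u_l=0$. As $x_i$ and $x_{i'}$ vary, each of these functionals ranges over a spanning set of the dual of $K_{jl}$. For suitable positions they are independent, and then $\dot u_j=\dot u_l=0$.

In the last two cases, independence is the nonvanishing of an analytic determinant, so it holds almost everywhere. The kernel is therefore trivial, and $\kappa=1$. ∎
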